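# Reasoning in Fuzzy $\mathcal{ALC}$ by Rounding: A Short Proof of PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy $\mathcal{ALC}$ is the description logic $\mathcal{ALC}$ with truth-values in $[0,1]$ and Zadeh's connectives. Straccia (2001) showed that its entailment problem is PSPACE-complete, by way of a constraint propagation calculus.

We give a short direct proof. It rests on the fact that any finite table of truth-values taken from an interpretation can be rounded to a finite scale, with one chosen entry rounded in a chosen direction. The proof covers rational lower and upper bounds on concept and role assertions, acyclic terminologies, and interpretations in which suprema are not attained. Its only external ingredient is the PSPACE-hardness of classical $\mathcal{ALC}$. We also derive Straccia's results on subsumption, on best truth-value bounds and on the correctness of his calculus.

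## 1. Introduction

Description Logics (DLs) describe a domain by means of concepts and roles. Many concepts are imprecise, and it is then natural to let an individual belong to a concept to some degree. Straccia (2001) extended the DL $\mathcal{ALC}$ in this way. His central result, Proposition 4 of that paper, is that entailment remains PSPACE-complete.

A proof of the upper bound faces two difficulties. There are infinitely many truth-values, and the supremum defining an existential restriction need not be attained. Moreover, models may be too large to store. Straccia develops a calculus of twenty rules, builds a canonical model from a completed set of constraints, and then modifies the calculus with traces and pre-completions to save space. Later approaches translate into a classical DL (Straccia, 2004), start from finitely many truth-values (Bou, Cerami, & Esteva, 2011; Borgwardt & Peñaloza, 2013), or use a general coalgebraic tableau (Gebhart, Schröder, & Wild, 2025b).

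Our proof works directly with the semantics and has two steps.

- Rounding does not commute with suprema. On finitely many values, however, it agrees with a continuous map that does. So a finite table of truth-values can be rounded (Lemma 1).
- Rounding an approximate witness of an existential restriction *upwards* makes it an exact witness. This gives a recursive test of whether a table comes from an interpretation (Lemma 2), and the test runs in polynomial space as it stands.

No calculus, translation or prior theorem on witnessed models is needed, nor is the classical upper bound.

Section 2 recalls the logic and Section 3 proves the two lemmas. The main result is in Section 4.1, and the rest of Section 4 derives Straccia's other algorithmic results. Section 5 concludes and discusses the closest earlier work.

## 2. A Quick Look at Fuzzy $\mathcal{ALC}$

### 2.1 Concept and Interpretation

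*Concepts* are built from primitive concepts $A$ and roles $R$ by

$$C,D\ \longrightarrow\ \top\mid A\mid\neg C\mid C\sqcap D\mid\exists R.C.$$

An *interpretation* $\mathcal I$ has a non-empty domain $\Delta$, functions $A^{\mathcal I}:\Delta\to[0,1]$ and $R^{\mathcal I}:\Delta^2\to[0,1]$, and distinct elements $a^{\mathcal I}$ for distinct individuals $a$. It extends to concepts by

$$
\begin{aligned}
\top^{\mathcal I}(d)&=1, & (C\sqcap D)^{\mathcal I}(d)&=\min\{C^{\mathcal I}(d),D^{\mathcal I}(d)\},\\
(\neg C)^{\mathcal I}(d)&=1-C^{\mathcal I}(d), & (\exists R.C)^{\mathcal I}(d)&=\sup_{e\in\Delta}\min\{R^{\mathcal I}(d,e),C^{\mathcal I}(e)\}.
\end{aligned}
$$

The other constructors are definable at linear cost: $\bot=\neg\top$, $C\sqcup D=\neg(\neg C\sqcap\neg D)$ and $\forall R.C=\neg\exists R.\neg C$.

We interpret only the individuals of the problem at hand. Any others can be sent to new elements with all role degrees $0$, which changes no existing value.

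### 2.2 Knowledge Base, Entailment and Subsumption

An *assertion* $\alpha$ is $a{:}C$ or $(a,b){:}R$. Its value in $\mathcal I$ is $C^{\mathcal I}(a^{\mathcal I})$ or $R^{\mathcal I}(a^{\mathcal I},b^{\mathcal I})$, respectively. A *fuzzy assertion* $\langle\alpha\ge n\rangle$ or $\langle\alpha\le n\rangle$ bounds this value by a rational $n\in[0,1]$, written in binary.

The axioms $A\prec C$ and $A:\approx C$ require $A^{\mathcal I}\le C^{\mathcal I}$ and $A^{\mathcal I}=C^{\mathcal I}$ pointwise. A *fuzzy knowledge base* (KB) $\Sigma$ is a finite set of fuzzy assertions and axioms. As in Straccia (2001), its set of axioms $\Sigma_T$ is an *acyclic terminology*: no primitive concept is the left-hand side of two axioms, and none depends on itself through a chain of axioms.

We write $\Sigma\models\psi$ if the fuzzy assertion $\psi$ holds in all models of $\Sigma$. We write $C\preceq_{\Sigma_T}D$ if $C^{\mathcal I}\le D^{\mathcal I}$ in all models of $\Sigma_T$. The *best truth-value bounds* $glb(\Sigma,\alpha)$ and $lub(\Sigma,\alpha)$ are the infimum and supremum of the values of $\alpha$ in models of $\Sigma$. If there is no model, they are $1$ and $0$, respectively.

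### 2.3 Elimination of the Terminology

Following Nebel (1990), replace each axiom $A\prec C$ by $A:\approx C\sqcap A^*$, with $A^*$ new. The new axiom implies the old one, and a model of the old one satisfies the new one when $A^*$ is interpreted like $A$. By acyclicity, every interpretation of the undefined symbols now extends uniquely to a model of the definitions. Defined names are therefore just abbreviations.

We do not write the abbreviations out. Instead we keep a list of distinct concepts

$$C_1,\dots,C_L$$

that includes the concepts of the KB and the query. Each entry is $\top$, an undefined primitive concept, or one constructor applied to earlier entries, which are stored by their indices.

To build the list, process the definitions so that each name is defined before it is used, and then process the assertions and the query. Add an entry for each subexpression unless it is already present. This takes polynomial time, and $L$ is linear in the input size. From now on, $\Sigma$ consists of fuzzy assertions over this list.

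## 3. Some Properties of Truth-Value Tables

Let $X$ be a finite non-empty set and let $0\le k\le L$. A *$k$-table* $v$ on $X$ consists of numbers

$$v(x{:}C_i)\in[0,1]\qquad\text{and}\qquad v((x,y){:}R)\in[0,1]$$

for all $x,y\in X$, all $i\le k$ and all roles $R$ of the input. An interpretation *realises* $v$ if its domain contains $X$ and these numbers equal $C_i^{\mathcal I}(x)$ and $R^{\mathcal I}(x,y)$. Individuals play no part in this definition.

### 3.1 Rounding

A *rescaling* is a non-decreasing map $h:[0,1]\to[0,1]$ with $h(1)=1$ and $h(1-t)=1-h(t)$. It need not be continuous.

**Lemma 1** *If $v$ is a realisable table and $h$ is a rescaling, then $h\circ v$ is realisable.* ⊣

*Proof:* Let $F$ be the finite set consisting of $0$, $1$, and the numbers $t$ and $1-t$ for each entry $t$ of $v$. Let $g$ agree with $h$ on $F$ and be linear between consecutive points of $F$. Since $F$ is symmetric about $\frac12$, the map $g$ is a *continuous* rescaling. Hence it commutes with $t\mapsto1-t$, with minima and with non-empty suprema.

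Let $\mathcal I$ realise $v$, and define $\mathcal J$ on the same domain by $A^{\mathcal J}=g\circ A^{\mathcal I}$ and $R^{\mathcal J}=g\circ R^{\mathcal I}$. By induction, $C^{\mathcal J}=g\circ C^{\mathcal I}$ for every concept $C$. So $\mathcal J$ realises $g\circ v=h\circ v$. □

A *scale* is a finite set $V\subseteq[0,1]$ that contains $0,\frac12,1$ and is closed under $t\mapsto1-t$. It has two *roundings*. Both fix $V$ and move every other number to an adjacent element of $V$, one always towards $\frac12$ and the other always away from $\frac12$. Both are rescalings. Moreover, *any given number is rounded up by one of them and down by the other.*

### 3.2 Realisability

In the next lemma, $\top$, $\neg C$, $C\sqcap D$, $\exists R.C$ and $\exists R.D$ range over the concepts of these forms among $C_1,\dots,C_k$. Their arguments thus lie among $C_1,\dots,C_{k-1}$.

**Lemma 2** *Let $V$ be a scale. A $V$-valued $k$-table $v$ on $X$ is realisable iff the following hold for every $x\in X$.*

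1. *$v(x{:}\top)=1$, $\ v(x{:}\neg C)=1-v(x{:}C)$, and $v(x{:}C\sqcap D)=\min\{v(x{:}C),v(x{:}D)\}$.*
2. *$\min\{v((x,y){:}R),v(y{:}C)\}\le v(x{:}\exists R.C)$ for all $y\in X$.*
3. *For each $\exists R.C$ there are $r\in V$ and a realisable $V$-valued $(k-1)$-table $u$ on a singleton $\{e\}$ such that, for every $\exists R.D$ with the same role,*
$$\min\{r,u(e{:}D)\}\le v(x{:}\exists R.D),\quad\text{with equality for }D=C.$$ ⊣

*Proof:*

⇒) Let $\mathcal I$ realise $v$. Conditions 1 and 2 follow from the semantics. For condition 3, put $s=v(x{:}\exists R.C)\in V$. This is the supremum of the numbers

$$p_e=\min\{R^{\mathcal I}(x,e),C^{\mathcal I}(e)\}.$$

Some $p_e$ rounds up to $s$: if $s>0$, take one exceeding the predecessor of $s$ in $V$, and if $s=0$, take any. Let $h$ be a rounding with $h(p_e)=s$.

Put $r=h(R^{\mathcal I}(x,e))$, and obtain $u$ by applying $h$ to the $(k-1)$-table of $\mathcal I$ on $\{e\}$. By Lemma 1, $u$ is realisable. Furthermore,

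$$\min\{r,u(e{:}D)\}=h\bigl(\min\{R^{\mathcal I}(x,e),D^{\mathcal I}(e)\}\bigr)\le h\bigl(v(x{:}\exists R.D)\bigr)=v(x{:}\exists R.D).$$

For $D=C$, the left-hand side is $h(p_e)=s$.

⇐) Interpret primitive concepts and roles on $X$ as $v$ prescribes. For each pair $(x,\exists R.C)$, take $r$ and $u$ from condition 3, add a disjoint copy of an interpretation realising $u$, and join $x$ to its element $e$ with $R$-degree $r$. Set all unspecified degrees of primitive concepts and roles to $0$. Call the result $\mathcal I$. No edge of positive degree leaves an added copy, so concept values inside the copies are unchanged.

We show by induction on $i\le k$ that $C_i^{\mathcal I}(x)=v(x{:}C_i)$ for all $x\in X$. This holds by definition for primitive concepts, and by condition 1 for $\top$, $\neg$ and $\sqcap$. For $C_i=\exists R.D$, consider the terms $\min\{R^{\mathcal I}(x,y),D^{\mathcal I}(y)\}$.

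- For $y\in X$, the term is at most $v(x{:}\exists R.D)$, by induction and condition 2.
- For an added element $y$ joined to $x$ by $R$, the same bound follows from condition 3. It is attained in the copy added for $(x,\exists R.D)$.
- All other terms are $0$.

Hence the supremum is $v(x{:}\exists R.D)$. □

**Example 1** Let $x$ have $R$-successors $e_3,e_4,\dots$, all of degree $1$, where $A$ and $B$ have the values $1-\frac1i$ and $\frac12-\frac1i$ at $e_i$. At $x$, the concepts $\exists R.A$ and $\exists R.B$ have the values $1$ and $\frac12$, and neither is attained.

Take $V=\{0,\frac12,1\}$. Rounding the whole interpretation towards $\frac12$ spoils the first value, and rounding it away from $\frac12$ spoils the second. Lemma 2 makes a separate choice for each restriction. The values $(\frac23,\frac16)$ at $e_3$ round to $(1,0)$ in one way and to $(\frac12,\frac12)$ in the other. These are exact witnesses for $\exists R.A$ and $\exists R.B$, respectively. □

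## 4. Decision Algorithms

### 4.1 The Entailment Problem

The following is Straccia's Proposition 4.

**Proposition 1** *Given a fuzzy KB $\Sigma$ with an acyclic terminology and a fuzzy assertion $\psi$, deciding whether $\Sigma\models\psi$ is PSPACE-complete.* ⊣

*Proof:*

**Membership.** Eliminate the terminology as in Section 2.3. Let $V$ be the least scale containing the numbers in $\Sigma$. Let $X$ be the set of individuals in $\Sigma$ and $\psi$, identified with the elements they denote. We claim that

> $\Sigma\not\models\psi$ iff some realisable $V$-valued $L$-table on $X$ satisfies $\Sigma$ and violates $\psi$.

An interpretation realising such a table is a countermodel. Conversely, let $v$ be the table of a countermodel. Choose a rounding $h$ that rounds $v(\alpha)$ down if $\psi$ is $\langle\alpha\ge n\rangle$, and up if $\psi$ is $\langle\alpha\le n\rangle$. Then $h\circ v$ still violates $\psi$. It satisfies $\Sigma$, because $h$ is non-decreasing and fixes the numbers in $\Sigma$. It is realisable by Lemma 1. This proves the claim.

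The algorithm runs through the $V$-valued $L$-tables on $X$ that satisfy $\Sigma$ and violate $\psi$, and tests each for realisability by Lemma 2. It checks conditions 1 and 2 directly. For each instance of condition 3, it runs through all pairs $(r,u)$ and tests $u$ recursively, reusing space.

Each call lowers $k$, and condition 3 is vacuous for $k=0$. So there are at most $L+1$ levels of recursion. A level stores one table with polynomially many entries from $V$, one element of $V$ and a few counters. The total space is polynomial.

**Hardness.** Deciding whether a classical $\mathcal{ALC}$ concept is satisfiable is PSPACE-hard (Schmidt-Schauß & Smolka, 1991), and PSPACE is closed under complement. It suffices to show that $C$ is classically satisfiable iff $\emptyset\not\models\langle a{:}C\le\frac12\rangle$.

A classical interpretation is a $\{0,1\}$-valued fuzzy one, which gives one direction. For the other, turn a fuzzy interpretation $\mathcal I$ into a classical one $\mathcal J$ by keeping exactly the primitive memberships and role edges of degree greater than $\frac12$. We show by induction on $D$ that

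$$D^{\mathcal I}(d)>\tfrac12\ \Rightarrow\ d\in D^{\mathcal J},\qquad D^{\mathcal I}(d)<\tfrac12\ \Rightarrow\ d\notin D^{\mathcal J}.$$

The cases $\top$, $A$, $\neg$ and $\sqcap$ are immediate. If $(\exists R.D)^{\mathcal I}(d)>\frac12$, then for some $e$ both $R^{\mathcal I}(d,e)$ and $D^{\mathcal I}(e)$ exceed $\frac12$, so $d\in(\exists R.D)^{\mathcal J}$. If $(\exists R.D)^{\mathcal I}(d)<\frac12$, then for every $e$ one of the two is below $\frac12$, so $d\notin(\exists R.D)^{\mathcal J}$. In particular, $C^{\mathcal I}(a^{\mathcal I})>\frac12$ implies $C^{\mathcal J}\ne\emptyset$. □

This completes the proof of the main result. The remaining subsections are applications of the two lemmas.

### 4.2 The Subsumption Problem

Two entailment tests decide subsumption, as in Straccia's Propositions 5 and 7.

**Proposition 2** *Let $\Sigma_T$ be an acyclic terminology and let $0<n_1\le\frac12<n_2\le1$. Write $E(n)$ for the statement $\Sigma_T\cup\{\langle a{:}C\ge n\rangle\}\models\langle a{:}D\ge n\rangle$. The following are equivalent: (i) $C\preceq_{\Sigma_T}D$; (ii) $E(n)$ for all $n\in(0,1]$; (iii) $E(n_1)$ and $E(n_2)$.* ⊣

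*Proof:* Clearly (i) implies (ii), and (ii) implies (iii). Suppose that (i) fails, so that $C$ and $D$ have values $p>q$ at some element. Let $a$ name that element, and apply Lemma 1 to its table as follows.

For $c>\frac12$, let $h_c$ be the rescaling that is $0$ on $[0,1-c]$, is $1$ on $[c,1]$, and is $\frac12$ in between. If $p>\frac12$, then $h_p(p)=1$ and $h_p(q)\le\frac12$, which refutes $E(n_2)$. Otherwise $q<\frac12$. Then $h_{1-q}(p)\ge\frac12$ and $h_{1-q}(q)=0$, which refutes $E(n_1)$. □

### 4.3 The Best Truth-Value Bound Problem

Put

$$N^\Sigma=\{0,\tfrac12,1\}\cup\{n:\langle\beta\ge n\rangle\in\Sigma\}\cup\{1-n:\langle\beta\le n\rangle\in\Sigma\}.$$

The next result is Straccia's Proposition 9. It allows both bounds to be found by binary search with entailment tests.

**Proposition 3** *For every fuzzy KB $\Sigma$ and assertion $\alpha$, both $glb(\Sigma,\alpha)$ and $1-lub(\Sigma,\alpha)$ belong to $N^\Sigma$.* ⊣

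*Proof:* We may assume that $\Sigma$ has a model. A rescaling $h$ with $h(m)\ge m$ for all $m\in N^\Sigma$ preserves the lower bounds in $\Sigma$. It also preserves each upper bound $\langle\beta\le n\rangle$ in $\Sigma$, since $h(n)=1-h(1-n)\le n$.

Given $p\in[0,1]$, let $n$ be the largest element of $N^\Sigma$ with $n\le p$. Let $h$ send $[n,p]$ to $n$, send $[1-p,1-n]$ to $1-n$, and fix everything else. Since $\frac12,1\in N^\Sigma$, this is a well-defined rescaling. It lowers only the points of $(n,p]$, and none of them is in $N^\Sigma$.

By Lemma 1, a model in which $\alpha$ has value $p$ yields one in which it has value $n\le p$. Likewise, a model in which it has value $1-p$ yields one in which it has value $1-n\ge1-p$. As $N^\Sigma$ is finite, both claims follow. □

### 4.4 The Constraint Calculus

We finally recover the correctness of Straccia's calculus, his Proposition 3. Here $\bot$, $\sqcup$ and $\forall$ are constructors in their own right.

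An *object* $w$ is an individual or a variable, and a variable may denote any element. A *constraint* is a fuzzy assertion about objects whose bound may also be strict. Let $\rhd$ stand for $\ge$ or $>$, let $\lhd$ stand for $\le$ or $<$, and let $\bowtie$ stand for any of the four. The mirror image of $\bowtie$ is written $\bowtie^-$.

A lower and an upper bound on the same $\alpha$ are *conjugate* if no real number meets both. A *clash* is a conjugate pair, a false bound on $w{:}\top$ or $w{:}\bot$, or a constraint $\langle\alpha<0\rangle$ or $\langle\alpha>1\rangle$.[^1] The rules add constraints as follows.

- $\langle w{:}\neg C\bowtie n\rangle$ yields $\langle w{:}C\bowtie^-1-n\rangle$.
- $\langle w{:}C\sqcap D\rhd n\rangle$ and $\langle w{:}C\sqcup D\lhd n\rangle$ each yield the same bound on both $w{:}C$ and $w{:}D$.
- $\langle w{:}C\sqcap D\lhd n\rangle$ and $\langle w{:}C\sqcup D\rhd n\rangle$ each yield the same bound on a chosen one of the two.
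- $\langle w{:}\exists R.C\rhd n\rangle$ yields $\langle(w,x){:}R\rhd n\rangle$ and $\langle x{:}C\rhd n\rangle$. Dually, $\langle w{:}\forall R.C\lhd n\rangle$ yields $\langle(w,x){:}R\lhd^-1-n\rangle$ and $\langle x{:}C\lhd n\rangle$. In both cases $x$ is a new variable.
- $\langle w{:}\exists R.C\lhd n\rangle$ and a conjugate of $\langle(w,w'){:}R\lhd n\rangle$ together yield $\langle w'{:}C\lhd n\rangle$. Dually, $\langle w{:}\forall R.C\rhd n\rangle$ and a conjugate of $\langle(w,w'){:}R\rhd^-1-n\rangle$ together yield $\langle w'{:}C\rhd n\rangle$.

A rule does not fire if one of its possible outcomes is already present, with any object allowed in place of $x$. A *completion* is the result of applying rules until none fires.

Every run terminates. Only finitely many concepts and numbers can occur, so each object creates boundedly many variables. Also, the maximal quantifier depth at a created variable is smaller than at its creator.

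[^1]: Straccia lists the last two clashes only for concepts. They are needed for roles as well if the initial set contains such a role constraint. Otherwise including them makes no difference.

**Proposition 4** *A finite set $S$ of constraints is satisfiable iff it has a clash-free completion.* ⊣

*Proof:* We may assume that $S$ is non-empty.

⇒) Every realisable table has a finite realisation. To see this, choose a scale containing its entries and use the construction in Lemma 2 inductively on $k$.

Apply this to the table of a model of $S$ on the elements named in $S$. We obtain a finite model, in which all suprema and infima are attained. Whenever a rule fires, we can therefore choose its alternative, or the value of its new variable, so that the added constraints hold in this model. The resulting completion has no clash.

⇐) Let $S'$ be a clash-free completion. Take a scale $V$ containing its numbers, and let $\epsilon>0$ be smaller than every gap of $V$. Use the objects of $S'$ as the domain. Give each $\alpha$ of the form $w{:}A$ or $(w,w'){:}R$ the value

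$$\max\bigl(\{0\}\cup\{n:\langle\alpha\ge n\rangle\in S'\}\cup\{n+\epsilon:\langle\alpha>n\rangle\in S'\}\bigr).$$

This value lies in $[0,1]$ and meets all lower bounds on $\alpha$ in $S'$. By the choice of $\epsilon$, it also meets every bound $\langle\alpha\lhd m\rangle$ with $m\in V$, other than $\langle\alpha<0\rangle$, that has no conjugate in $S'$. As $S'$ is clash-free, all its constraints on roles, primitive concepts, $\top$ and $\bot$ hold.

We proceed by induction on concepts. In the first four groups of rules, an outcome is present in $S'$ and implies the premise. For $\langle w{:}\exists R.C\lhd n\rangle\in S'$, take any object $w'$. If $\langle(w,w'){:}R\lhd n\rangle$ has no conjugate in $S'$, it holds by the preceding paragraph. Otherwise $\langle w'{:}C\lhd n\rangle$ is in $S'$ and holds by induction. So each of the finitely many terms of the supremum meets the bound, and hence so does the supremum. The case $\langle w{:}\forall R.C\rhd n\rangle$ is dual. □

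## 5. Conclusions and Related Work

We have derived the PSPACE-completeness of entailment in fuzzy $\mathcal{ALC}$, with acyclic terminologies, from a rounding lemma and a recursive test on tables. The four propositions are due to Straccia (2001). Our contribution is the argument that rounds only a finite table and chooses the direction separately for each existential restriction. This one step gives both a small set of truth-values and exact witnesses. We are not aware of an earlier proof along these lines.

The argument also settles two points that the original proof does not treat. That proof removes the terminology by an expansion that may be exponential. In addition, its rule for $\langle w{:}\exists R.C\ge n\rangle$ introduces a witness that a given model need not contain, as Example 1 shows.

Several ingredients are known. Applying continuous order-preserving maps to truth-values is a standard tool for Gödel and order-based logics (Baaz, Preining, & Zach, 2007; Caicedo, Metcalfe, Rodríguez, & Rogger, 2017). Testing successors one at a time goes back to Ladner (1977). Lutz (1999) showed that acyclic terminologies do not raise the complexity of classical $\mathcal{ALC}$. Tables are a form of the many-valued types or Hintikka functions used by Keller and Heymans (2009), Bou et al. (2011) and Borgwardt and Peñaloza (2013). The cut at $\frac12$ in the hardness proof is the usual link with classical logic (Lee, 1972; Bonatti & Tettamanzi, 2006). The model in Section 4.4 is Straccia's canonical model with a single $\epsilon$.

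There are three close alternative routes to the upper bound.

- Straccia (2004) translates into a classical DL, using concept and role names for the thresholds and inclusion axioms between them. A PSPACE bound along this route needs both the correctness of the translation and a classical PSPACE theorem for its output.
- The results of Bou et al. (2011) and Borgwardt and Peñaloza (2013) assume a finite set of truth-values, so the passage from $[0,1]$ must be supplied separately. Here, as with the translation, unattained suprema need an argument of their own, such as the witnessed-model results of Hájek (2005).
- Gebhart et al. (2025a, 2025b) treat more expressive logics over $[0,1]$ by tableau methods. Their first paper moves the atomic values of a whole interpretation to a finite grid. The second obtains PSPACE bounds for sets of constraints on a single element, using propositional rules and modal co-rules. Its Lemma 3.3 uses the same standard gluing of disjoint models as our Lemma 2.

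Our proof is more specialised than these methods, and in return it needs only Lemmas 1 and 2. Lemma 1 depends on the connectives commuting with continuous rescalings, which fails for the Łukasiewicz and product conjunctions. The bound on the recursion depth depends on acyclicity. Finally, the algorithm enumerates tables exhaustively, so it is not meant to replace a calculus in implementations.

## References

Baaz, M., Preining, N., & Zach, R. (2007). First-order Gödel logics. *Annals of Pure and Applied Logic, 147*, 23–47.

Bonatti, P. A., & Tettamanzi, A. (2006). Some complexity results on fuzzy description logics. In *Fuzzy Logic and Applications (WILF 2003)*. Springer.

Borgwardt, S., & Peñaloza, R. (2013). The complexity of lattice-based fuzzy description logics. *Journal on Data Semantics, 2*, 1–19.

Bou, F., Cerami, M., & Esteva, F. (2011). Finite-valued Łukasiewicz modal logic is PSPACE-complete. In *Proceedings of IJCAI 2011*.

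Caicedo, X., Metcalfe, G., Rodríguez, R., & Rogger, J. (2017). Decidability of order-based modal logics. *Journal of Computer and System Sciences, 88*, 53–74.

Gebhart, S., Schröder, L., & Wild, P. (2025a). Non-expansive fuzzy ALC. arXiv:2505.09416.

Gebhart, S., Schröder, L., & Wild, P. (2025b). Non-expansive quantitative coalgebraic logic. arXiv:2510.11080.

Hájek, P. (2005). Making fuzzy description logic more general. *Fuzzy Sets and Systems, 154*, 1–15.

Keller, U., & Heymans, S. (2009). Fuzzy description logic reasoning using a fixpoint algorithm. In *Proceedings of LFCS 2009*. Springer.

Ladner, R. E. (1977). The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing, 6*, 467–480.

Lee, R. C. T. (1972). Fuzzy logic and the resolution principle. *Journal of the ACM, 19*, 109–119.

Lutz, C. (1999). Complexity of terminological reasoning revisited. In *Proceedings of LPAR 1999*. Springer.

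Nebel, B. (1990). *Reasoning and Revision in Hybrid Representation Systems*. Springer.

Schmidt-Schauß, M., & Smolka, G. (1991). Attributive concept descriptions with complements. *Artificial Intelligence, 48*, 1–26.

Straccia, U. (2001). Reasoning within fuzzy description logics. *Journal of Artificial Intelligence Research, 14*, 137–166. arXiv:1106.0667.

Straccia, U. (2004). Transforming fuzzy description logics into classical description logics. In *Proceedings of JELIA 2004*. Springer.
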